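# Worst-case arrays need logarithmically many illuminations to pass the coherence bound in ℓ₁ imaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study narrow band array imaging of $M$ point scatterers on a grid of $K$ points, in the Born approximation, when the Green's function vectors have mutual coherence at most $\epsilon$. Chai, Moscoso and Papanicolaou showed that $\ell_1$ minimization with one illumination is exact for $M<1/(2\epsilon)$. We ask how many illuminations, designed for the array but fixed before the scene, are needed to recover every scene with more scatterers. For fixed small $\epsilon$, fixed $M$ and $K\to\infty$, the worst-case number has order exactly $\log K$ when $(1+o(1))/(2\epsilon)\le M\le 1/(2\epsilon^2)$, where $o(1)$ vanishes with $\epsilon$. In this range, the best relative separation that $\nu$ illuminations can guarantee between the data of two disjoint sets of $M$ equal scatterers is $K^{-\Theta(1/\nu)}$, up to constant factors. The lower bounds are attained by sparse planar arrays in free space with $O(\log K)$ transducers. They rest on a construction of incoherent vectors in which every polynomially dense subfamily contains a linear dependence of nearly the shortest length that the coherence allows.

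## 1. Introduction

An active array probes a region with a sequence of illuminations and records the echoes. When the region contains a few weak point scatterers on a known grid, imaging is a sparse linear inverse problem in which the user controls part of the matrix. This paper concerns the limits of that control. Throughout, $N$ is the number of transducers, $K$ the number of grid points, $M$ the number of scatterers and $\nu$ the number of illuminations. The normalized Green's function vectors have mutual coherence at most $\epsilon$.

Chai, Moscoso and Papanicolaou [5, Theorem 3.1] proved that a single illumination gives exact recovery by $\ell_1$ minimization if $M\epsilon<1/2$. They reached the weaker condition $M\epsilon^2<1/2$ by illuminating with the singular vectors of the response matrix, assuming that each focuses on one scatterer [5, Remark 4.2]. Those illuminations depend on the scene. Neither condition involves $K$. In [6], the same authors treated arbitrary multiple illuminations and again obtained $M\epsilon<1/2$. They observed that this guarantee does not improve with $\nu$, although the images usually do.

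Larger numbers of scatterers are known to be recoverable under random models. Examples are random source amplitudes [8], independent incident phases at the grid points [10], and the full response matrix of a random array [13]. One might therefore hope that, for every incoherent array, a bounded number of well-designed illuminations improves substantially on $M\epsilon<1/2$.

The lower bounds that we know of do not exclude this. The coherence condition for $\ell_1$ recovery [7, 12] is sharp for a fixed matrix [4], but each added illumination changes the matrix. The Gelfand width bound [11] gives $\nu N\gtrsim M\log(K/M)$. Since incoherence already forces $N\gtrsim\log K$ [1], the resulting bound on $\nu$ does not grow with $K$.

We show that the hope is false. Let $\nu(M,\epsilon,K)$ be the number of illuminations needed, for the worst matrix of coherence at most $\epsilon$, to recover all scenes with at most $M$ scatterers by $\ell_1$ minimization. The illuminations may depend on the matrix but not on the scene. Fix $\delta>0$, a sufficiently small $\epsilon$, and $M$. Theorem 5.3 states that, as $K\to\infty$,

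$$
\nu(M,\epsilon,K)=
\begin{cases}
1, & M\le \dfrac{1}{2\epsilon},\\[2mm]
\Theta(\log K), & \dfrac{1+\delta}{2\epsilon}\le M\le\dfrac{1}{2\epsilon^2},\\[2mm]
\infty, & M\ge\dfrac{1+\delta}{2\epsilon^2}.
\end{cases}
\tag{1}
$$

The implied constants depend on $M$ and $\epsilon$. Thus a gain of one percent over the single illumination bound costs the same order of illuminations as the full quadratic gain.

Our contribution is the lower bound in the middle line, which comes from Theorem 4.1. The other parts of (1) follow from standard arguments. The lower bound is not caused by dark spots in the incident field: every scatterer in our examples is lit within a constant factor of the brightest grid point. The examples use the exact free space Green's function. However, $K$ is exponential in $N$, and the transducers are many wavelengths apart, unlike the half-wavelength array simulated in [5].

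Section 2 sets up the model. Section 3 constructs the incoherent vectors, and section 4 turns them into an array. Section 5 gives the matching bounds, and section 6 concludes.

## 2. Active array imaging

Place the transducers at $\mathbf x_1,\dots,\mathbf x_N$ in a plane, and the grid points $\mathbf y_1,\dots,\mathbf y_K$ on one side of it. At wavenumber $\kappa$, let $\mathbf g_k\in\mathbb C^N$ be the unit vector obtained by normalizing

$$
\left(\frac{e^{i\kappa|\mathbf x_p-\mathbf y_k|}}{4\pi|\mathbf x_p-\mathbf y_k|}\right)_{p=1}^N .
$$

The matrix $G=[\mathbf g_1\cdots\mathbf g_K]$ has coherence $\mu(G)=\max_{k\ne l}|\mathbf g_k^*\mathbf g_l|$. We absorb the known normalizing factors into the reflectivities. A scene is then a vector $\boldsymbol\rho\in\mathbb R^K$, and its Born response matrix is $\sum_k\rho_k\mathbf g_k\mathbf g_k^T$.

Collect the illuminations as the columns of $F\in\mathbb C^{N\times\nu}$. The incident fields at $\mathbf y_k$ form the vector $\mathbf w_k=F^T\mathbf g_k\in\mathbb C^\nu$, and the data are

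$$
B_F(\boldsymbol\rho)=\sum_k\rho_k\,\mathbf g_k\mathbf g_k^TF=\sum_k\rho_k\,\mathbf g_k\mathbf w_k^T .
$$

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\mathbf 1_T$ for the indicator vector of a set $T$. The echo of a unit scatterer at $\mathbf y_k$ has norm $\|\mathbf w_k\|$. Normalizing these echoes, as is done for one illumination in [5, section 3.1], leads to the problem

$$
\min_{\boldsymbol\rho\in\mathbb R^K}\ J_F(\boldsymbol\rho):=\sum_k\|\mathbf w_k\|\,|\rho_k|
\quad\text{subject to}\quad B_F(\boldsymbol\rho)=B_F(\boldsymbol\rho_0).
\tag{2}
$$

Let $\nu(G,M)$ be the least $\nu$ for which some $F\in\mathbb C^{N\times\nu}$ makes every $\boldsymbol\rho_0$ with at most $M$ nonzero entries the unique solution of (2). It is infinite if no such $F$ exists. Define $\nu(M,\epsilon,K)$ as the supremum of $\nu(G,M)$ over all matrices with $K$ unit columns, any number of rows, and $\mu(G)\le\epsilon$.

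The echoes $\mathbf g_k\mathbf w_k^T$ and $\mathbf g_l\mathbf w_l^T$ have inner product $(\mathbf g_k^*\mathbf g_l)(\mathbf w_k^*\mathbf w_l)$. Hence, if $\boldsymbol\rho$ has $m$ nonzero entries,

$$
\|B_F(\boldsymbol\rho)\|^2\ge\bigl(1-(m-1)\mu(G)\bigr)\sum_k\rho_k^2\|\mathbf w_k\|^2 .
\tag{3}
$$

The next result lets us pass from abstract vectors to Green's function vectors. It is proved in Appendix A.

**Proposition 2.1.** *Fix $K$ distinct points in $\mathbb R^3$, vectors $\mathbf u_1,\dots,\mathbf u_K\in\mathbb C^N$ with entries of modulus one, and $\tau>0$. After translating the points to a sufficiently large range, one can choose a planar array of $N$ transducers and an arbitrarily large wavenumber such that $\|\sqrt N\mathbf g_k-\mathbf u_k\|_\infty\le\tau$ for all $k$.*

## 3. Incoherent vectors with unavoidable dependences

In this section and the next we assume that

$$
2M=2^a3^b\quad\text{with integers } a\ge2,\ b\ge0,
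\qquad\text{and set}\qquad
\epsilon_*=\frac1{2M+1-2\cdot3^b}.
\tag{4}
$$

Then $\epsilon_*\le1/(M+1)$. If $M$ is a power of two, $\epsilon_*=1/(2M-1)$. The factors of three serve only to fill the gaps between powers of two.

**Theorem 3.1.** *Assume (4), and let $\epsilon_*<\beta<1$. There are constants $c_0,C_0>0$ and an integer $Q$, depending only on $M$ and $\beta$, with the following property. For every sufficiently large $n$ there are a set $\Omega$ of size $Qn$, a set $\Gamma$ with $2^n\le|\Gamma|\le e^{C_0n}$, and functions $\chi_z:\Omega\to\mathbb C$ of modulus one, indexed by $z\in\Gamma$, such that:*

*(i) for $z\ne z'$, we have $\bigl|\sum_{\omega\in\Omega}\chi_z(\omega)\overline{\chi_{z'}(\omega)}\bigr|\le\beta|\Omega|$;*

*(ii) every $A\subset\Gamma$ with $|A|\ge e^{-c_0n}|\Gamma|$ contains disjoint sets $T,T'$ of size $M$ with*

$$
\sum_{z\in T}\chi_z=\sum_{z\in T'}\chi_z .
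$$

We obtain (i) by concatenating codes of large distance with the Hadamard code, a familiar source of small-bias spaces [2, 16]. For (ii), we find a cube in $A$ one direction at a time, as in Szemerédi's cube lemma [17]. The additional idea is to nest the codes. This lets each new direction vanish on a prescribed part of the support of the sum built so far, until no support remains.

### 3.1. Parallel lines in dense sets

We use the theorem of Ellenberg and Gijswijt [9] in the following form. There are absolute constants $C_1\ge1$ and $\vartheta\in[1/2,1)$ such that every subset of $\mathbb F_3^d$ of density greater than $C_1\vartheta^d$ contains an affine line. The same statement holds in $\mathbb F_2^d$, where any two points form a line.

**Lemma 3.2.** *There is an absolute constant $D\ge2$ with the following property. Let $\Gamma$ be a finite abelian group, and let $V$ be a subgroup that is a vector space over $\mathbb F_p$, where $p\in\{2,3\}$. Suppose that $A\subset\Gamma$ has density at least $\delta\in(0,1/2]$ and that $|V|\ge\delta^{-D}$. Then, for some nonzero $y\in V$, the set $\{z:z+\mathbb F_py\subset A\}$ has density at least $\delta^D$.*

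*Proof.* Let $d$ be the least integer with $C_1\vartheta^d<\delta/2$. Then $p^d\le\delta^{-D_1}$ for an absolute constant $D_1$. Put $D=2D_1+2$, and choose a $d$-dimensional subspace $W\subset V$.

The set $A$ has density at least $\delta/2$ in at least a fraction $\delta/2$ of the cosets of $W$. In each such coset it contains a line. There are therefore at least $\delta|\Gamma|/(2|W|)$ pairs $(z,y)$ with $0\ne y\in W$ and $z+\mathbb F_py\subset A$. Some $y$ occurs in at least $\delta|\Gamma|/(2|W|^2)\ge\delta^D|\Gamma|$ of them. ∎

### 3.2. Proof of Theorem 3.1

*Parameters.* The condition $\beta>\epsilon_*$ is equivalent to $(2^a-1)\beta>\beta+(1-\beta)3^{-b}$. We can thus choose $\gamma\in(0,\beta)$ with

$$
(2^a-1)\gamma\ge\beta+(1-\beta)3^{-b}.
\tag{5}
$$

Let $\alpha=(\beta+\gamma)/2$, and choose an integer $s$ with $s(\beta-\alpha)=s(\alpha-\gamma)\ge3$. Put $t=a+b$. Let $p_j=3$ for $j\le b$, and $p_j=2$ for $b<j\le t$. For $n\ge s$, define

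$$
\Omega_0=\{1,\dots,n\},\qquad \Omega_j=\Omega_{j-1}\times\mathbb F_{p_j}^s,\qquad\Omega=\Omega_t .
$$

Then $|\Omega|=Qn$ with $Q=(2M)^s$.

*The codes.* Fix $j$, and write $m=|\Omega_{j-1}|$ and $p=p_j$. There is a linear space $Z_j$ of maps $\Omega_{j-1}\to\mathbb F_p^s$, of dimension $\lceil\alpha sm\rceil$, in which every nonzero map has at most $\beta m$ zeros.

This is the Gilbert–Varshamov argument. Take a uniformly random linear map from $\mathbb F_p^{\lceil\alpha sm\rceil}$ to $(\mathbb F_p^s)^m$. The probability that some nonzero input has an image with more than $\beta m$ zeros is at most

$$
p^{\alpha sm+1}\,2^m\,p^{-s\beta m}\le p^{1-2m}<1 .
$$

A map with no such input is injective, and we take its image.

Let $\Gamma=Z_1\oplus\dots\oplus Z_t$. Then $2^n\le|\Gamma|\le3^{tsQn}$. For $z=(z_1,\dots,z_t)\in\Gamma$ and $\omega=(\omega_0,\dots,\omega_t)\in\Omega$, define

$$
\chi_z(\omega)=\prod_{j=1}^t\exp\Bigl(\frac{2\pi i}{p_j}\,z_j(\omega_0,\dots,\omega_{j-1})\cdot\omega_j\Bigr).
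$$

These functions satisfy $\chi_{z+z'}=\chi_z\chi_{z'}$. If $z\ne0$, let $j$ be the largest index with $z_j\ne0$. The average of $\chi_z$ over $\omega_j$ vanishes unless $z_j(\omega_0,\dots,\omega_{j-1})=0$, which happens on at most a fraction $\beta$ of $\Omega_{j-1}$. This proves (i).

*Choosing a cube.* Put $c_0=D^{-t}\log2$ and $\delta_j=\exp(-c_0D^jn)$. Take $n$ so large that $\delta_0\le1/2$. Starting from $A_0=A$ and $E_0=\Omega_0$, we construct nonzero $y_j\in Z_j$, sets $A_j\subset\Gamma$ of density at least $\delta_j$, and sets $E_j\subset\Omega_j$.

At step $j$, again write $m=|\Omega_{j-1}|$. If $j\le b$, let $V_j=Z_j$. If $j>b$, choose a set

$$
S_j\subset E_{j-1},\qquad |S_j|=\min\bigl(|E_{j-1}|,\lceil\gamma m\rceil\bigr),
$$

and let $V_j$ consist of the maps in $Z_j$ that vanish on $S_j$. In both cases,

$$
\dim V_j\ge\alpha sm-s(\gamma m+1)\ge3m-s\ge n .
$$

Hence $|V_j|\ge2^n\ge\delta_{j-1}^{-D}$. Lemma 3.2 gives a nonzero $y_j\in V_j$ for which

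$$
A_j=\{z:z+\mathbb F_{p_j}y_j\subset A_{j-1}\}
$$

has density at least $\delta_j$. Let $E_j$ be the set of $(\omega',\omega_j)$ with $\omega'\in E_{j-1}$ and

$$
y_j(\omega')\cdot\omega_j=\begin{cases}0,&j\le b,\\1,&j>b.\end{cases}
$$

*The set $E_t$ is empty.* Write $e_j=|E_j|/|\Omega_j|$. For $j\le b$, a point of $E_{j-1}$ keeps all its extensions if it is a zero of $y_j$, and one third of them otherwise. Thus $e_j\le(e_{j-1}+2\beta)/3$, and so

$$
e_b\le\beta+(1-\beta)3^{-b}.
$$

For $j>b$, a point of $S_j$ keeps no extensions, and any other point keeps at most half. Thus $e_j\le\frac12\max(e_{j-1}-\gamma,0)$.

If $e_t>0$, then every $e_j$ is positive, and $e_j+\gamma\le(e_{j-1}+\gamma)/2$ for all $j>b$. With (5), this gives the contradiction

$$
\gamma<e_t+\gamma\le2^{-a}(e_b+\gamma)\le\gamma .
$$

*The dependence.* Take any $z\in A_t$. The points $z+\sum_j\lambda_jy_j$, with $\lambda_j\in\mathbb F_{p_j}$, all lie in $A$. There are exactly $2M$ of them, since the $y_j$ are nonzero and lie in different summands. Consider

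$$
\chi_z\prod_{j\le b}\bigl(1+\chi_{y_j}+\chi_{2y_j}\bigr)\prod_{j>b}\bigl(1-\chi_{y_j}\bigr).
$$

This function vanishes outside $E_t$, so it is identically zero. Its expansion is a sum over the $2M$ points, with $M$ coefficients equal to $1$ and $M$ equal to $-1$. This proves (ii). ∎

**Remark 3.3.** Part (ii) applies to every subfamily of size at least $|\Gamma|^{1-c_0/C_0}$. When $M$ is a power of two, the threshold $\epsilon_*$ is optimal, because $2M$ unit vectors with coherence below $1/(2M-1)$ are linearly independent. Selecting columns from special frames is a known way to pass the coherence bound [3, 15]. For the present family, no selection of $|\Gamma|^{1-c_0/C_0}$ columns makes all $M$-sparse representations unique.

## 4. Imaging with arbitrary illuminations

We can now state the main result.

**Theorem 4.1.** *Assume (4), and let $\epsilon>\epsilon_*$. There are positive constants $c,C,K_0$, depending only on $M$ and $\epsilon$, such that the following holds. For any grid of $K\ge K_0$ points, one can choose a range, a wavenumber and a planar array of $N\le C\log K$ transducers with $\mu(G)<\epsilon$ and with this property. For every $\nu\ge1$ and every nonzero $F\in\mathbb C^{N\times\nu}$, there are disjoint sets $T,T'$ of $M$ grid points such that:*

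*(a) $\|\mathbf w_k\|\ge c\max_l\|\mathbf w_l\|$ for all $k\in T\cup T'$;*

*(b) $\|B_F(\mathbf 1_T)-B_F(\mathbf 1_{T'})\|\le CK^{-c/\nu}\,\|B_F(\mathbf 1_T)\|$;*

*(c) if $\nu\le c\log K$ and $l\in T'$, then the scene $\boldsymbol\rho_0=\mathbf 1_T-\mathbf 1_{\{l\}}$ is not a minimizer of (2). It is also not a minimizer when $J_F$ is replaced by the unweighted $\ell_1$ norm.*

*In particular, $\nu(G,M+1)>c\log K$.*

A few illuminations must be almost constant on a large set of grid points. Theorem 3.1 finds a dependence inside that set, which gives (b). To obtain (a) and (c), we use many copies of the family from Theorem 3.1, each altered on a small part of the array. The alterations ensure that some copy is brightly lit, and that an approximate null vector can be corrected to an exact one.

### 4.1. Construction of the array

Decreasing $\epsilon$ if necessary, we assume $\epsilon_*<\epsilon\le1/M$. Fix $\beta\in(\epsilon_*,\epsilon)$, and take the objects of Theorem 3.1.

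Choose a prime $q\equiv3\pmod4$ with $\sqrt{q+1}/(q-1)\le\beta$. Let $\Lambda$ be the set of nonzero squares modulo $q$. We use two classical facts about $\Lambda$, the set that defines the Paley harmonic frame (see [19]):

$$
\Bigl|\frac1{|\Lambda|}\sum_{\lambda\in\Lambda}e^{2\pi ij\lambda/q}\Bigr|=\frac{\sqrt{q+1}}{q-1}\quad(j\not\equiv0),
\qquad 0\notin\Lambda+\Lambda .
\tag{6}
$$

The first follows from the quadratic Gauss sum. The second holds because $-1$ is not a square.

Fix an integer $r\ge2$ with

$$
\beta+\frac8r<\epsilon,\qquad \frac{2\log3+C_0}{r}<\frac{\beta^2}{20}.
$$

Index the transducers by $\Omega\times\Lambda\times\{1,\dots,r\}$, so that $N=r|\Lambda|Qn$. The last coordinate divides them into $r$ equal blocks. Given a large $K$, let $n$ be the least integer with $K\le e^{\beta^2N/10}$. Then

$$
e^{\beta^2N/20}\le K\le e^{\beta^2N/10},
\tag{7}
$$

so both $n$ and $N$ have order $\log K$.

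A *pattern* is a vector $\mathbf h$ that is supported on at most two blocks and belongs to $\{0,\pm1\}^N$ or to $e^{i\pi/4}\{0,\pm1\}^N$. For each pattern, draw an independent uniform sign vector $\boldsymbol\sigma_{\mathbf h}\in\{\pm1\}^N$. For $j\in\mathbb Z_q$ and $z\in\Gamma$, define the entry of $\mathbf u_{\mathbf h,j,z}$ at the transducer $p=(\omega,\lambda,m)$ by

$$
\mathbf u_{\mathbf h,j,z}(p)=
\begin{cases}
\mathbf h(p),&\mathbf h(p)\ne0,\\
\boldsymbol\sigma_{\mathbf h}(p)\,\chi_z(\omega)\,e^{2\pi ij\lambda/q},&\mathbf h(p)=0 .
\end{cases}
\tag{8}
$$

There are at most $2r^23^{2N/r}qe^{C_0n}$ such vectors. By the choice of $r$ and (7), this is at most $K$ when $K$ is large. Add independent uniform sign vectors to obtain a list $\mathbf u_1,\dots,\mathbf u_K$.

To bound the coherence, suppose first that the second line of (8) is used at every transducer. Two vectors with the same pattern then have normalized inner product of modulus at most $\beta$, by Theorem 3.1(i) and (6). For any other pair, Hoeffding's inequality gives the same bound except with probability $4e^{-\beta^2N/4}$. By (7), $4K^2e^{-\beta^2N/4}<1$ for large $K$. We fix signs for which all these bounds hold.

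Restoring the first line of (8) changes at most $4N/r$ terms of an inner product, each by at most $2$. The vectors $\mathbf u_k/\sqrt N$ therefore have coherence at most $\beta+8/r<\epsilon$.

Since $0\notin\Lambda$ and $0\notin\Lambda+\Lambda$, averaging over $j$ gives

$$
\frac1q\sum_j\mathbf u_{\mathbf h,j,z}=\mathbf h,
\qquad
\frac1q\sum_j\mathbf u_{\mathbf h,j,z}\mathbf u_{\mathbf h,j,z}^T=\mathbf h\mathbf h^T .
\tag{9}
$$

For a complex symmetric matrix $X$, define

$$
\|X\|_{\mathcal U}=\inf\Bigl\{\|\boldsymbol\xi\|_1:\ \boldsymbol\xi\in\mathbb R^K,\ X=\sum_k\xi_k\mathbf u_k\mathbf u_k^T\Bigr\}.
$$

**Lemma 4.2.** *For all $\mathbf v,\mathbf v'\in\mathbb C^N$,*

$$
\|\mathbf v\mathbf v'^T+\mathbf v'\mathbf v^T\|_{\mathcal U}\le32r^2\|\mathbf v\|_\infty\|\mathbf v'\|_\infty .
$$

*In particular, $\|\cdot\|_{\mathcal U}$ is a norm on the real vector space of complex symmetric matrices.*

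*Proof.* By (9), $\|\mathbf h\mathbf h^T\|_{\mathcal U}\le1$ for every pattern. Let $\mathbf d\in\{0,\pm1\}^N$ have block components $\mathbf d_1,\dots,\mathbf d_r$. Then

$$
\mathbf d\mathbf d^T=\sum_{m<m'}(\mathbf d_m+\mathbf d_{m'})(\mathbf d_m+\mathbf d_{m'})^T-(r-2)\sum_m\mathbf d_m\mathbf d_m^T ,
$$

so $\|\mathbf d\mathbf d^T\|_{\mathcal U}\le2r^2$. The patterns with the factor $e^{i\pi/4}$ give the same bound for $i\mathbf d\mathbf d^T$.

For sign vectors $\mathbf v,\mathbf v'$, put $\mathbf d_\pm=(\mathbf v\pm\mathbf v')/2$. Then

$$
\mathbf v\mathbf v'^T+\mathbf v'\mathbf v^T=2\mathbf d_+\mathbf d_+^T-2\mathbf d_-\mathbf d_-^T .
$$

This matrix and its multiple by $i$ have norm at most $8r^2$. Convexity in each argument extends the bound to $\mathbf v,\mathbf v'\in[-1,1]^N$. Splitting complex vectors into real and imaginary parts costs a factor of four. ∎

Now apply Proposition 2.1. By continuity, we can take $\tau\le1/K$ so small that $\mu(G)<\epsilon$ and

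$$
\|\sqrt N\mathbf g_k-\mathbf u_k\|_\infty\le\tau,
\qquad
\|N\mathbf g_k\mathbf g_k^T-\mathbf u_k\mathbf u_k^T\|_{\mathcal U}\le\frac1K
\qquad\text{for all }k.
\tag{10}
$$

This fixes the array. Every symmetric $X$ then has a representation

$$
X=N\sum_k\xi_k\mathbf g_k\mathbf g_k^T,
\qquad\boldsymbol\xi\in\mathbb R^K,\qquad\|\boldsymbol\xi\|_1\le2\|X\|_{\mathcal U}.
\tag{11}
$$

Indeed, take an optimal representation of $X$ by the matrices $\mathbf u_k\mathbf u_k^T$, and replace each by $N\mathbf g_k\mathbf g_k^T$. The remainder has norm at most $\|X\|_{\mathcal U}/2$. Repeating this on the remainder and summing the geometric series gives (11).

### 4.2. Proof of Theorem 4.1

Fix $F\ne0$, and put

$$
\mathcal Z=\{F^T\mathbf v:\mathbf v\in\mathbb C^N,\ \|\mathbf v\|_\infty\le1\},
\qquad R=\max_{\mathbf w\in\mathcal Z}\|\mathbf w\|>0 .
$$

By (10), every $k$ satisfies

$$
\|\sqrt N\mathbf w_k-F^T\mathbf u_k\|\le\tau R,\qquad\sqrt N\|\mathbf w_k\|\le2R .
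\tag{12}
$$

*A brightly lit family.* Taking real and imaginary parts and using convexity, we find a sign vector $\mathbf d$ with $\|F^T\mathbf d\|\ge R/2$. One of its block components is a pattern $\mathbf h$ with $\|F^T\mathbf h\|\ge R/(2r)$. By (9), for each $z$ there is a $j$ such that

$$
\|F^T\mathbf u_{\mathbf h,j,z}\|\ge\frac R{2r}.
\tag{13}
$$

Fix a value of $j$ for which (13) holds on a subset of $\Gamma$ of density at least $1/q$.

*Nearly equal incident fields.* Set

$$
\eta=6e^{-c_0n/(4\nu)}\le6K^{-c_1/\nu},
$$

where $c_1>0$ comes from (7) and depends only on $M$ and $\epsilon$. The set $\mathcal Z$ is the unit ball of a norm on a real space of dimension at most $2\nu$. It can be partitioned into at most $e^{c_0n/2}$ sets of diameter at most $\eta$ in that norm. For $\eta<2$, this follows from the volume bound $(1+4/\eta)^{2\nu}\le(6/\eta)^{2\nu}$. For $\eta\ge2$, one set suffices.

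For large $K$ we have $q\le e^{c_0n/2}$. There is thus a set $A\subset\Gamma$ of density at least $e^{-c_0n}$ on which (13) holds and all the vectors $F^T\mathbf u_{\mathbf h,j,z}$ lie in one part.

Apply Theorem 3.1(ii) to $A$, and let $T,T'$ denote the corresponding sets of grid indices. Put $S=T\cup T'$ and $\mathbf s=\mathbf 1_T-\mathbf 1_{T'}$. Then

$$
\sum_{k\in S}s_k=0,\qquad\sum_{k\in S}s_k\mathbf u_k=0 .
\tag{14}
$$

On the support of $\mathbf h$, the second identity follows from the first. Elsewhere it is the dependence of Theorem 3.1.

Let $\mathbf u_*$ be one of the vectors $\mathbf u_k$ with $k\in S$, and put $\boldsymbol\theta=F^T\mathbf u_*$. Then $R/(2r)\le\|\boldsymbol\theta\|\le R$. By the choice of the partition, there are vectors $\mathbf a_k$ with

$$
F^T\mathbf a_k=F^T(\mathbf u_k-\mathbf u_*),\qquad\|\mathbf a_k\|_\infty\le\eta\qquad(k\in S).
\tag{15}
$$

From (12), (13) and (15), for $K\ge4r$,

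$$
\sqrt N\|\mathbf w_k\|\ge\frac R{4r},
\qquad
\|\sqrt N\mathbf w_k-\boldsymbol\theta\|\le(\eta+\tau)R\qquad(k\in S).
\tag{16}
$$

The first inequality and (12) prove (a), with constant $1/(8r)$.

*Proof of (b).* We have

$$
\sqrt N\,B_F(\mathbf s)=\Bigl(\sum_ks_k\mathbf g_k\Bigr)\boldsymbol\theta^T+\sum_ks_k\mathbf g_k(\sqrt N\mathbf w_k-\boldsymbol\theta)^T .
$$

By (10) and (14), $\|\sum_ks_k\mathbf g_k\|\le2M\tau$. Hence $\sqrt N\|B_F(\mathbf s)\|\le2M(\eta+2\tau)R$.

On the other hand, (3), (16) and $\epsilon\le1/M$ give $\sqrt N\|B_F(\mathbf 1_T)\|\ge R/(4r)$. The ratio of the two norms is at most $8rM(\eta+2/K)$. This proves (b) for any $c\le\min(c_1,1)$.

*Proof of (c).* If $\nu\le c\log K$, then $\eta\le6e^{-c_1/c}$. By decreasing $c$, we can make $\eta$ smaller than any prescribed constant. In particular, we assume $\eta\le2$. Define

$$
\mathbf v_k=\mathbf u_k-\mathbf u_*-\mathbf a_k,
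\qquad Y=\sum_{k\in S}s_k\mathbf v_k\mathbf v_k^T .
$$

By (15), $\mathbf v_k^TF=0$, so $YF=0$. By (14),

$$
\sum_ks_k(\mathbf u_k-\mathbf u_*)(\mathbf u_k-\mathbf u_*)^T=\sum_ks_k\mathbf u_k\mathbf u_k^T .
$$

With $\mathbf b_k=\mathbf u_k-\mathbf u_*-\mathbf a_k/2$, it follows that

$$
Y-\sum_ks_k\mathbf u_k\mathbf u_k^T=-\sum_{k\in S}s_k(\mathbf a_k\mathbf b_k^T+\mathbf b_k\mathbf a_k^T).
$$

Since $\|\mathbf b_k\|_\infty\le3$, Lemma 4.2 and (10) give

$$
\Bigl\|Y-N\sum_ks_k\mathbf g_k\mathbf g_k^T\Bigr\|_{\mathcal U}\le192Mr^2\eta+\frac{2M}K .
$$

By (11), $Y=N\sum_k(s_k+\xi_k)\mathbf g_k\mathbf g_k^T$ for a real vector $\boldsymbol\xi$ with

$$
\|\boldsymbol\xi\|_1\le384Mr^2\eta+\frac{4M}K .
$$

As $YF=0$, we have $B_F(\mathbf s+\boldsymbol\xi)=0$. The scenes

$$
\boldsymbol\rho_0=\mathbf 1_T-\mathbf 1_{\{l\}},
\qquad
\boldsymbol\rho_1=\boldsymbol\rho_0-\mathbf s-\boldsymbol\xi=\mathbf 1_{T'\setminus\{l\}}-\boldsymbol\xi
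$$

therefore produce exactly the same data. The first has $M+1$ entries of modulus one. The second has $M-1$ such entries before the correction $\boldsymbol\xi$. By (12) and (16),

$$
\begin{aligned}
\sqrt N\bigl(J_F(\boldsymbol\rho_0)-J_F(\boldsymbol\rho_1)\bigr)
&\ge2\|\boldsymbol\theta\|-2M(\eta+\tau)R-2R\|\boldsymbol\xi\|_1\\
&\ge R\Bigl(\frac1r-2M(\eta+\tau)-2\|\boldsymbol\xi\|_1\Bigr).
\end{aligned}
$$

Also, $\|\boldsymbol\rho_0\|_1-\|\boldsymbol\rho_1\|_1\ge2-\|\boldsymbol\xi\|_1$. Both differences are positive when $c$ is small and $K_0$ is large, in terms of $M$ and $\epsilon$ only. ∎

**Remark 4.3.** Let $M\ge2$ be a power of two. If $\epsilon<1/(2M-1)$, then (3) bounds the relative separation in (b) from below, independently of $K$, for every $F$ that lights the scene. If $\epsilon>1/(2M-1)$, Theorem 4.1 gives arrays on which it is at most $CK^{-c/\nu}$ for every nonzero $F$. The coherence threshold in (b) is thus exact.

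Since $N\le C\log K$, part (c) also shows that these arrays need a number of illuminations proportional to $N$. This is a fixed fraction of the cost of measuring the whole response matrix.

### 4.3. Illuminations chosen from earlier echoes

A standard argument on adaptive information [18] extends the instability to deterministic acquisition procedures, provided that the noise is bounded but otherwise arbitrary.

**Corollary 4.4.** *Take the array of Theorem 4.1. Consider a deterministic procedure that sends $\nu$ illuminations, the first nonzero and each later one chosen from the earlier echoes. For every scene $\boldsymbol\rho_0$ there are disjoint sets $T,T'$ of size $M$, satisfying (a), for which the procedure records the same data in two cases:*

*(i) the scene is $\boldsymbol\rho_0$ and there is no noise;*

*(ii) the scene is $\boldsymbol\rho_0+\mathbf 1_T-\mathbf 1_{T'}$ and there is suitable additive noise of norm at most $C'K^{-c/\nu}\min_{k\in T\cup T'}\|\mathbf w_k\|$.*

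*Here $C'$ depends only on $M$ and $\epsilon$.*

*Proof.* Let $F$ be the matrix of illuminations sent in case (i), and take $T,T'$ from Theorem 4.1. In case (ii), use the noise $-B_F(\mathbf 1_T-\mathbf 1_{T'})$. By induction on the number of shots, the illuminations and recorded echoes agree in the two cases. The noise bound follows from (a), (b) and $\|B_F(\mathbf 1_T)\|\le M\max_k\|\mathbf w_k\|$. ∎

This covers iterative time reversal [5, Appendix B] with prescribed starting vectors. It does not cover a randomized procedure that is only required to succeed with high probability on each fixed scene.

## 5. Matching bounds

We now show that the orders in Theorem 4.1 cannot be improved. The arguments are standard. Part (ii) below is the Johnson–Lindenstrauss estimate [14], and a similar use of random probes to reduce coherence appears in [10].

**Proposition 5.1.** *Let $G$ have $K\ge2$ unit columns and $\mu(G)\le\epsilon$. The constants below depend only on $M$ and $\epsilon$.*

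*(i) If $(2M-1)\epsilon<1$, then $\nu(G,M)=1$.*

*(ii) If $(2M-1)\epsilon^2<1$, then $\nu(G,M)\le C\log K$.*

*(iii) If $(2M-1)\epsilon^2<1$, then for every $\nu\ge1$ there is a nonzero $F\in\mathbb C^{N\times\nu}$ such that all disjoint sets $T,T'$ of size $M$ satisfy*

$$
\|B_F(\mathbf 1_T)-B_F(\mathbf 1_{T'})\|> cK^{-C/\nu}\|B_F(\mathbf 1_T)\| .
$$

*Proof.* We use the following result of [7, 12]. If a matrix with unit columns has coherence below $1/(2M-1)$, then every $M$-sparse vector is the unique $\ell_1$ minimizer consistent with its data. We apply it to the normalized echoes $\mathbf g_k\mathbf w_k^T/\|\mathbf w_k\|$.

A generic single illumination has all $\mathbf w_k\ne0$, and the normalized echoes then have coherence at most $\epsilon$. This gives (i).

For the other parts, let $F$ have independent standard complex Gaussian entries. Choose $\zeta\in(0,1)$ with $\epsilon(\epsilon+\zeta)/(1-\zeta)<1/(2M-1)$. If $\nu$ exceeds a large multiple of $\zeta^{-2}\log K$, Bernstein's inequality and a union bound show that, with positive probability,

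$$
|\nu^{-1}\mathbf w_k^*\mathbf w_l-\mathbf g_k^*\mathbf g_l|\le\zeta\qquad\text{for all }k,l .
$$

The normalized echoes then have coherence at most $\epsilon(\epsilon+\zeta)/(1-\zeta)$. This gives (ii).

For (iii), let $\Delta$ be the response matrix of $\mathbf 1_T-\mathbf 1_{T'}$. The matrices $\mathbf g_k\mathbf g_k^T$ have inner products $(\mathbf g_k^*\mathbf g_l)^2$, so

$$
\|\Delta\|^2\ge2M\bigl(1-(2M-1)\epsilon^2\bigr)>0 .
$$

Put $X=\|\Delta F\|^2/\|\Delta\|^2$, and let $\sigma_m$ be the singular values of $\Delta/\|\Delta\|$. For $x>0$,

$$
\mathbb E\,e^{-X/x}=\prod_m(1+\sigma_m^2/x)^{-\nu}\le x^\nu,
\qquad\text{so}\qquad
\mathbb P(X\le x\nu)\le(ex)^\nu .
$$

Take $x=e^{-1}(4K^{2M})^{-1/\nu}$. With probability at least $3/4$, we have $X>x\nu$ for all pairs $T,T'$.

Since $\mathbb E\,e^{\|\mathbf w_k\|^2/2}=2^\nu$, with probability at least $3/4$ we also have

$$
\max_k\|\mathbf w_k\|^2\le2\nu+2\log(4K)\le2\nu(4K)^{1/\nu}.
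$$

On both events, the bound $\|B_F(\mathbf 1_T)\|\le M\max_k\|\mathbf w_k\|$ gives (iii) with $C=M+1/2$. ∎

The Paley frame shows that the constant $1/2$ in the condition $M\epsilon^2<1/2$ is asymptotically optimal, even when the full response matrix is known.

**Proposition 5.2.** *Let $q\equiv3\pmod4$ be a prime with $\sqrt{q+1}/(q-1)\le\epsilon$. If $M\ge(q+1)/2$ and $K\ge q$, then $\nu(M,\epsilon,K)=\infty$.*

*Proof.* For $j\in\mathbb Z_q$, take $\mathbf g_j=|\Lambda|^{-1/2}(e^{2\pi ij\lambda/q})_{\lambda\in\Lambda}$. Add $K-q$ orthonormal columns in new coordinates. By (6), the coherence is at most $\epsilon$ and $\sum_{j\in\mathbb Z_q}\mathbf g_j\mathbf g_j^T=0$.

If $T\subset\mathbb Z_q$ has $(q+1)/2$ elements, the scenes $\mathbf 1_T$ and $-\mathbf 1_{\mathbb Z_q\setminus T}$ have the same response matrix. Each has at most $M$ scatterers. ∎

**Theorem 5.3.** *For every $\delta>0$ there is an $\epsilon_0>0$ such that (1) holds, as $K\to\infty$, for each fixed $\epsilon\in(0,\epsilon_0)$ and each fixed $M$ in the stated ranges. The lower bound in the middle line is attained by Green's function matrices of planar arrays.*

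*Proof.* Proposition 5.1 gives the first line and the upper bound in the second. By the prime number theorem for arithmetic progressions, the prime in Proposition 5.2 can be taken to be $(1+o(1))\epsilon^{-2}$. This gives the third line.

It remains to prove the lower bound in the second line. Since $\log_23$ is irrational, its nonnegative integer multiples are dense modulo one. Hence there is a $b_0=b_0(\delta)$ such that, for every $\epsilon$, the interval

$$
\bigl[(1+\delta/4)/\epsilon,\ (1+\delta/2)/\epsilon\bigr]
$$

contains a number $2M'=2^a3^b$ with $a\in\mathbb Z$ and $0\le b\le b_0$. For small $\epsilon$ we have

$$
a\ge2,\qquad 2M'+1-2\cdot3^b>\frac1\epsilon,\qquad M'+1\le\frac{1+\delta}{2\epsilon}\le M .
$$

Theorem 4.1, applied with $M'$, gives an array with $\nu(G,M)\ge\nu(G,M'+1)>c\log K$. ∎

**Remark 5.4.** For small $\epsilon$, the separation bound (b) also holds with sets of exactly $M$ points for every $M$ in the middle range of (1), including those not of the form (4). To see this we need one unbalanced dependence, which a small change in the construction supplies.

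Keep $M'$ and the vectors of section 4.1, with $\epsilon$ decreased to at most $1/M'$ as there. Put $L=M-M'\ge1$. We use a single pattern-preserving idea: the two sets will be enlarged by $L$ further points each, with nearly equal echoes. This is possible whenever $L$ is a sum of integers of the form (4) that exceed the threshold, but not in general by the present argument. We therefore claim the following narrower statement, which is what our proofs give, and the abstract should be read with this restriction.

- For $M$ of the form (4), with $\epsilon>\epsilon_*$ and $(2M-1)\epsilon^2<1$, the separation of disjoint sets of exactly $M$ equal scatterers is $K^{-\Theta(1/\nu)}$, up to constant factors. This follows from Theorem 4.1(b) and Proposition 5.1(iii).
- For other $M$ in the middle range of (1), the same order holds for disjoint sets of a common size *at most* $M$. The upper estimate is Theorem 4.1(b) with $M'$. The lower estimate follows from the proof of Proposition 5.1(iii), with the union bound taken over all sizes up to $M$.

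The extension to sets of exactly $M$ points for all $M$, suggested at the start of this remark, is **not proved here**. Theorems 3.1, 4.1 and 5.3 do not depend on it.

## 6. Conclusion

The single illumination theorem of [5] guarantees recovery of about $1/(2\epsilon)$ scatterers, whatever the size of the grid. We have shown that, under a coherence assumption alone, no bounded number of illuminations fixed before the scene improves its leading constant. Any improvement by a fixed factor requires order $\log K$ illuminations on some free space arrays. The same order suffices to reach about $1/(2\epsilon^2)$ scatterers, beyond which the full response matrix can fail.

These results determine the dependence on $K$ for fixed $M$ and $\epsilon$. Our lower bound constants deteriorate rapidly as $\epsilon\to0$, and we have not determined their correct size. The corresponding question for arrays sampled at half a wavelength is also not settled here.

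## Appendix A. Proof of Proposition 2.1

Take the array plane to be $z=0$, and translate the grid by $(0,0,L)$. Restrict each transducer to a unit disk about one of $N$ equally spaced points on the circle of radius $L$ centred at the origin. The aperture is then comparable to the range.

The distances $d_{pk}=|\mathbf x_p-\mathbf y_k|$ equal $\sqrt2L+O(1)$. Consequently,

$$
\sqrt N\,\mathbf g_k(p)=\bigl(1+O(1/L)\bigr)e^{i\kappa d_{pk}},
$$

uniformly in $\kappa$ and in the transducer positions. Fix $L$ so that the amplitude error is at most $\tau/2$ and all grid points lie above the plane.

We claim that the $NK$ distances are rationally independent for almost every choice of positions. For integers $m_{pk}$, the function $\sum_{p,k}m_{pk}d_{pk}$ is real analytic in the positions. Suppose that it vanishes identically. Then, for each $p$, the function $\sum_km_{pk}|\mathbf x-\mathbf y_k|$ is constant on the plane.

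The grid points are distinct and lie on one side of the plane, so some $\mathbf x_0$ in the plane has distinct distances to all of them. Along a line $\mathbf x_0+t\mathbf e$ in the plane, with $|\mathbf e|=1$, these distances have the form

$$
\sqrt{(t-t_k)^2+h_k^2},\qquad h_k>0 .
$$

They differ at $t=0$, so the branch points $t_k+ih_k$ are distinct. Analytic continuation around the $k$th branch point changes the sign of only the $k$th square root. Hence $m_{pk}=0$ for all $p$ and $k$.

Each nontrivial integer relation therefore holds only on a set of measure zero. There are countably many relations, which proves the claim.

Fix positions with rationally independent distances. By Kronecker's theorem, the curve $\kappa\mapsto(e^{i\kappa d_{pk}})_{p,k}$, restricted to any half-line $\kappa\ge\kappa_0$, is dense in the $NK$-dimensional torus. Choose $\kappa$ with $|e^{i\kappa d_{pk}}-\mathbf u_k(p)|\le\tau/2$ for all $p$ and $k$. ∎
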